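# Exact Tests of Conditional Independence Among Latent Variables: Which Errors Must Be Normal?

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In psychometrics and the social sciences, the variables of causal interest are often known only through noisy indicators. A search for causal structure among them rests on a series of decisions about whether two latent variables *A* and *B* are independent given a set **Q** of other latent variables. Spirtes (1996) reduced each decision to a comparison of two nested models, *Test* and *Test′*. The same reduction underlies the structural search of Silva, Scheines, Glymour and Spirtes (2006).

Section 6.4 of Spirtes (1996) describes the calculated probability of type I error as correct for normal linear models, but only asymptotically correct for non-normal ones. The usual χ² calculation is a large sample approximation in both cases, but the distinction raises a question that does not seem to have been asked. *Which error terms must be assumed normal for some informative test to have exactly the stated probability of type I error?*

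When **Q** is observed without error, the answer is none, as the permutation test of Lei and Bickel (2021) shows. For latent **Q**, the tests of Wishart (1928) and Bollen (1990) are justified by large sample approximations. So is the test of Sturma, Drton and Leung (2022), which also covers the singular points studied by Drton (2009). The general constructions of exact tests in Linnik (1968) and McCormack (2025) are for parametric families.

This paper answers the question for every nonempty **Q** and every way of declaring some error terms normal while leaving the rest unrestricted. Two cases show the form of the answer.

- If the variables in **Q** are normal, there is an exact and consistent test. It needs no distributional assumption about the errors of *A*, of *B*, or of any indicator.
- If the errors of the latent variables are unrestricted, every exact test has power equal to its level, at every sample size. This holds even if the loadings are known and the measurement errors are normal with known and arbitrarily small variances.

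Section 2 defines the models, and section 3 states the classification. Section 4 constructs the tests, and section 5 shows that there are none in the remaining cases. Section 6 gives the corresponding classification for the one factor tests used in purification. The proofs are in the Appendix.

## 2. Linear DAG Models with Partly Normal Errors

Let $\mathbf Q=\{Q_1,\dots,Q_k\}$ with $k\ge1$. The DAG *Test* has an edge $Q_i\to Q_j$ whenever $i<j$, edges from each $Q_j$ to *A* and to *B*, and edges from each latent variable to its own indicators. The DAG *Test′* also has the edge $A\to B$. Each $Q_j$ is assumed to have at least two indicators, and *A* and *B* at least one each.

Each variable is a linear function of its parents plus an error term. The error terms are independent, with densities, finite variances and arbitrary means. The error term of a latent variable is its **disturbance**, and that of an indicator is its **measurement error**. Solving for the latent variables gives

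$$Q_j=e_j+\sum_{i<j}C_{ji}e_i,\qquad A=\sum_i a_ie_i+e_A,\qquad B=\sum_i b_ie_i+c\,e_A+e_B. \tag{1}$$

The coefficients in (1) are arbitrary real numbers, and $c$ is the coefficient of $A\to B$. The vector of all indicators is $X=\sum_L\lambda_LL+\varepsilon$. Here $\lambda_L$ holds the loadings of the indicators of $L$, and is zero elsewhere.

A **specification** declares each error term to be either **normal**, with unknown mean and variance, or **free**. A free error may happen to be normal. Among the models obeying a specification, a **null model** is one with $c=0$. An **alternative** is one with $c\ne0$ and no zero loadings. A **normal alternative** is an alternative in which every error is normal.

Let $x_0$ and $y_0$ be indicators of *A* and *B* respectively, and let $x_j,y_j$ be distinct indicators of $Q_j$. Taking a Schur complement gives

$$\Delta:=\det\big[\operatorname{Cov}(x_i,y_l)\big]_{i,l=0}^k=c\,\operatorname{Var}(e_A)\,\det\operatorname{Cov}(\mathbf Q)\times(\text{product of the }2k+2\text{ loadings}). \tag{2}$$

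So $\Delta=0$ in every null model, and $\Delta\neq0$ in every alternative. For $k=1$, $\Delta$ is a tetrad difference. See Sullivant, Talaska and Draisma (2010) for such constraints in general.

Fix $0<\alpha<1$. A **test** is a measurable function of $N$ independent observations of $X$, with values in $[0,1]$, giving the probability of rejection. It is **exact** (or similar) if its expectation equals $\alpha$ in every null model. Its **power** at an alternative is its expectation there.

## 3. When an Exact Test Exists

Three definitions are needed, all relative to a specification.

- $Q_j$ is **normal** if $e_1,\dots,e_j$, the disturbances of its ancestors including itself, are all declared normal.
- A latent variable is **normally measured** if the measurement error of at least one of its indicators is declared normal.
- *A* or *B* is an **anchor** if it is normally measured and its own disturbance is declared normal.

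Consider the following two conditions.

**(C1)** Every member of **Q** is normal.

**(C2)** *A* or *B* is an anchor, and every member of **Q** is either normal or normally measured.

**Theorem 1:** For any specification, the following are equivalent:

1. (C1) or (C2) holds;
2. there is a sequence of exact tests, one for each sufficiently large $N$, whose power at every alternative exceeds $\alpha$ and tends to 1;
3. for some $N$, some exact test has power different from $\alpha$ at some normal alternative.

Theorem 3 below shows that 1 implies 2, and 2 trivially implies 3. If 1 fails, then some member of **Q** is not normal. Moreover, either there is no anchor, or some member of **Q** is neither normal nor normally measured. Theorems 4 and 5 show that 3 fails in these two cases.

## 4. Constructing Exact Tests

### 4.1 The Input and Output

The input is a sample, a pure measurement DAG, a specification satisfying (C1) or (C2), and a level $\alpha$. The output is a randomized decision about whether $c=0$.

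### 4.2 Covariances from Bounded Statistics

Call a quantity a **bounded parameter** if it is the expectation of a bounded function of finitely many observations. Sums and products of bounded parameters are bounded parameters, because the factors of a product can be evaluated on disjoint observations.

With free errors, the usual estimator of a covariance is unbounded. However, if all the error terms that two variables share are normal, their covariance is a *ratio* of bounded parameters. For $u,v\in\mathbb R^2$ define

$$s(u,v)=E\operatorname{sign}\big((u+g)\cdot(v+g')\big),$$

$$d(u,v)=\frac1\pi\int_0^\pi\exp\Big(-\frac{(u\cdot n_t)^2+(v\cdot n_t^\perp)^2}{2}\Big)\,dt.$$

Here $g,g'$ are independent standard normal vectors, $n_t=(\cos t,\sin t)$, and $n_t^\perp=(-\sin t,\cos t)$. Note that $|s|\le1$ and $0<d\le1$.

**Theorem 2:** Let $U=\xi+e$ and $V=\eta+e'$, where $(\xi,\eta)$ is jointly normal and $(\xi,\eta)$, $e$, $e'$ are independent. From four independent observations of $(U,V)$ form

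$$u=(U_1-U_2,\;U_3-U_4)/\sqrt2,\qquad v=(V_1-V_2,\;V_3-V_4)/\sqrt2.$$

Then, whatever the distributions of $e$ and $e'$,

$$E\,s(u,v)=\operatorname{Cov}(\xi,\eta)\;E\,d(u,v).$$

The underlying Gaussian fact is that, for two planar normal vectors with the same correlation in each coordinate, the expected sign of their inner product is affine in that correlation. This is implicit in a formula of S. Stein (1964) for error rates in binary communication. Its use here was suggested by Schwartz's (1948) counterexample to spectral synthesis, in which a derivative taken across a curved surface has a bounded Fourier transform.

Write $s_{il}$ and $d_{il}$ for $E\,s$ and $E\,d$ computed from the pair $(x_i,y_l)$.

### 4.3 Outline of the Test

The test uses a countable list of bounded parameters, called **witnesses**.

*Witnesses under (C1).* The first witness is

$$\Big(\prod_{i,l}d_{il}\Big)\det\big[s_{il}/d_{il}\big], \tag{3}$$

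which is a polynomial in the $s_{il}$ and $d_{il}$. For $k=1$ it is $s_{00}s_{11}d_{01}d_{10}-s_{01}s_{10}d_{00}d_{11}$, and uses sixteen observations.

Next let $\psi(t,w)=|E\exp(itx_0+iwy_0)|^2$. This is the expected cosine of a linear function of two observations. The remaining witnesses, for rational $t,t',w$, are

$$\psi(t,t'w)\,\psi(t',-tw)-\psi(t,-t'w)\,\psi(t',tw). \tag{4}$$

*Witnesses under (C2).* If *A* is not an anchor, exchange the roles of $x_0$ and $y_0$. Formula (2) is unaffected. Let $Q_1,\dots,Q_r$ be the normal members of **Q**, and let $I=\{0,r+1,\dots,k\}$. For $i\in I$, choose $x_i$ to be an indicator whose error is declared normal.

Let a tilde denote the difference of two observations divided by $\sqrt2$. Let $W$ be the vector consisting of $\tilde y_0,\dots,\tilde y_k$ and the $\tilde x_i$ with $i\in I$. For a smooth, compactly supported function $F$ of $W$, put

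$$G_i(F)=E[\tilde x_iF],\qquad H_i(F)=E\Big[\frac{\partial F}{\partial\tilde x_i}\Big]\qquad(i\in I),$$

$$G_i(F)=\sum_{l=0}^k\frac{s_{il}}{d_{il}}\,E\Big[\frac{\partial F}{\partial\tilde y_l}\Big]\qquad(1\le i\le r).$$

There are as many of these functionals as there are coordinates of $W$. Fix a smooth, compactly supported $\chi$ equal to 1 near the origin. Let $M_n$ be the square matrix obtained by applying the functionals to the functions $W_j\,\chi(W/n)$, one for each coordinate $W_j$. The witnesses are

$$\Big(\prod_{i=1}^r\prod_{l=0}^kd_{il}\Big)\det M_n,\qquad n=1,2,\dots \tag{5}$$

*The decision.* In either case there is a number $D$ such that every witness is the expectation of a bounded function of $D$ observations. List these functions as $\kappa_1,\kappa_2,\dots$, rescaled so that $|\kappa_n|\le1$.

1. Divide the sample into disjoint pairs of blocks $(S,S')$, each block of size $D$.
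2. For each pair, compute $K=\sum_n2^{-n}\kappa_n(S)\kappa_n(S')$, and toss a coin with probability $(1+K)/2$ of heads.
3. Apply the randomized binomial test of size $\alpha$ for a fair coin, rejecting when there are too many heads.

Converting bounded statistics into coin tosses is a known device (see Schlag, 2008). So is the use of a sum of squares to obtain an unbiased test (see McCormack, 2025).

### 4.4 Correctness of the Test

**Theorem 3:** Suppose (C1) or (C2) holds and $N\ge2D$. Then the test is exact. At every alternative its power exceeds $\alpha$, and tends to 1 as $N\to\infty$.

Under (C1), exactness does not require that *Test* be the true causal DAG. It holds in any linear DAG model with pure indicators in which **Q** d-separates *A* from *B* and all ancestors of **Q** have normal disturbances.

## 5. When No Exact Test Exists

**Theorem 4:** Suppose some member of **Q** is not normal, and neither *A* nor *B* is an anchor. Then for every $N$, every exact test has power $\alpha$ at every alternative.

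If all disturbances are free, the conclusion holds at a given alternative even if exactness is required only for the null models satisfying all of the following:

1. the loadings and measurement error distributions are those of the given alternative;
2. each disturbance is within a fixed total variation distance $\eta>0$ of the standard normal;
3. if the given measurement errors are normal, the coefficients $C_{ji},a_i,b_i$ lie in a fixed nonempty open set.

Thus the exact tests that are available for observed variables are lost under any amount of measurement error, even of known distribution. No choice of permutation, rank or conditioning scheme can recover them.

Nontrivial unbiased tests are lost as well. Every null model is a total variation limit of alternatives. So a test of level at most $\alpha$ whose power is never below $\alpha$ is exact, and by Theorem 4 its power is identically $\alpha$.

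**Theorem 5:** Suppose some member of **Q** is neither normal nor normally measured. Then for every $N$, every exact test has power $\alpha$ at every normal alternative.

These theorems differ from the impossibility results of Bahadur and Savage (1956) and Shah and Peters (2020), in which samples from an alternative can be imitated by null distributions or mixtures of them. Here the null and the alternative are separated. In a null model, some nonzero linear combination of $x_0,\dots,x_k$ is independent of $(y_0,\dots,y_k)$. That property is preserved under weak limits, and by (2) it fails at every alternative. Nor is the cause the weak identification studied by Gleser and Hwang (1987), since Theorem 4 permits a known measurement model.

The reason is that measurement error makes the conditional probability of rejection a uniformly continuous function of the latent values. The Appendix shows that such a function cannot have constant expectation for all *linear* effects of one free error on others without having it for *arbitrary* dependence among them.

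## 6. Purification

The purification step of Spirtes (1996) tests one factor models $X_i=\lambda_iZ+\varepsilon_i$, $i=1,\dots,p$, with $p\ge4$. Declare each of $Z,\varepsilon_1,\dots,\varepsilon_p$ normal or free. Call a test exact if it has expectation $\alpha$ in every one factor model obeying the declaration.

**Theorem 6:** If $Z$ is free and at most one $\varepsilon_i$ is declared normal, every exact test has expectation $\alpha$ under every distribution on $\mathbb R^p$ that has a density. If instead $Z$ is declared normal, or $\varepsilon_1$ and $\varepsilon_2$ are, there is an exact test with power greater than $\alpha$ at every normal distribution with $\sigma_{13}\sigma_{24}\ne\sigma_{14}\sigma_{23}$.

In the first case the unordered sample is boundedly complete. It is not complete, because tetrad differences have unbiased polynomial estimators. The closest earlier examples of this phenomenon that I know are Hoeffding's (1977) families defined by moment conditions linear in the distribution, and Mattner's (1993) location families.

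## 7. Conclusion

An exact test of conditional independence among latent variables needs normality in one of two places. It can be in the conditioning variables themselves. Or it can be in the disturbance and measurement of one of the two variables tested, together with the measurement of each conditioning variable that is not normal. Otherwise no exact test can detect even a normal alternative.

The tests of section 4 establish existence, and I make no claim that they are efficient. The indicators are taken as given, so purification would have to use separate data. The case of Theorem 5 with an anchor leaves one finer question open: which non-normal alternatives, if any, an exact test can detect.

## Appendix

**Proof of Theorem 2.** On $\mathbb R^2\times\mathbb R^2$ let $r=u\cdot v$, $f=\operatorname{sign}r$, and $\mathcal L=\partial_{u_1}\partial_{v_1}+\partial_{u_2}\partial_{v_2}$. Define a tempered measure $\mu$ by

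$$\int F\,d\mu=\int_0^\pi\!\!\int_{\mathbb R}\!\int_{\mathbb R}F(a\,n_t^\perp,\;b\,n_t)\,da\,db\,dt.$$

Polar coordinates for $v$ show that $\mu=\delta(r)$ away from the origin. There $r$ has nonzero gradient, so the chain rule for distributions gives

$$\mathcal Lf=2\operatorname{sign}'(r)+r\operatorname{sign}''(r)=4\delta(r)+2r\delta'(r)=2\delta(r).$$

Hence $\mathcal Lf-2\mu$ is supported at the origin. It is homogeneous of degree $-2$, whereas a nonzero homogeneous distribution supported at the origin of $\mathbb R^4$ has degree at most $-4$. So $\mathcal Lf=2\mu$.

Let $\sigma=\operatorname{Cov}(\xi,\eta)$. For $\tau$ between 0 and $\sigma$, let $\gamma_\tau$ be the density of two independent centered normal pairs $(u_1,v_1)$, $(u_2,v_2)$, each with variances $\operatorname{Var}\xi+1$, $\operatorname{Var}\eta+1$ and covariance $\tau$. Then $\partial_\tau\gamma_\tau=\mathcal L\gamma_\tau$ (Plackett, 1954), so

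$$\partial_\tau(f*\gamma_\tau)=2\mu*\gamma_\tau.$$

By the definition of $\mu$, the function $\mu*\gamma_\tau$ is the integral over $t$ of the marginal density of $(u\cdot n_t,\,v\cdot n_t^\perp)$ under $\gamma_\tau$. These two coordinates have covariance $\tau\,n_t\cdot n_t^\perp=0$. So $\mu*\gamma_\tau$ does not depend on $\tau$, and

$$f*\gamma_\sigma=f*\gamma_0+\sigma\,(2\mu*\gamma_\sigma).$$

Evaluate this at the contributions of $e$ and $e'$ to $u$ and $v$, and take expectations. Those contributions are independent and symmetric, and $f*\gamma_0$ is odd in $v$. So the first term on the right has expectation zero. If $\gamma$ is the standard normal density on $\mathbb R^4$, then $s=f*\gamma$ and $d=2\mu*\gamma$. The remaining terms are therefore $E\,s(u,v)$ and $\sigma E\,d(u,v)$. Q.E.D.

**Lemma 1:** Under (C1), all the witnesses (3) and (4) vanish in every null model, and at least one is nonzero in every alternative.

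Proof. In a null model, $x_i$ and $y_l$ share only disturbances of members of **Q**, and these are normal. By Theorem 2, $s_{il}/d_{il}=\operatorname{Cov}(x_i,y_l)$. So (3) is a positive multiple of $\Delta=0$. Also $\psi(t,w)=f_1(t)f_2(w)e^{-2\sigma tw}$ for a constant $\sigma$ and even functions $f_1,f_2$. So (4) vanishes.

In an alternative,

$$\psi(t,w)=f_1(t)f_2(w)\,e^{-2\sigma tw}\,\omega(\beta t+\beta'w).$$

Here $\omega$ is the squared modulus of the characteristic function of $e_A$, and $\beta,\beta'$ are the nonzero coefficients of $e_A$ in $x_0,y_0$. Near the origin all the factors are positive, and $\ell=\log\omega$ is differentiable.

Suppose that all the witnesses (4) vanish. By continuity, for all small $t,t',w$,

$$\ell(\beta t+\beta't'w)-\ell(\beta t-\beta't'w)=\ell(\beta t'+\beta'tw)-\ell(\beta t'-\beta'tw).$$

Differentiating at $w=0$ gives $t'\ell'(\beta t)=t\,\ell'(\beta t')$, so $\ell$ is quadratic near 0. The difference of two independent copies of $e_A$ therefore has the moments of a normal variable, and so is normal. Independent summands of a normal variable are normal (Cramér, 1936), so $e_A$ is normal.

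Theorem 2 now applies to every pair $(x_i,y_l)$. Hence (3) is a positive multiple of $\Delta\ne0$. Q.E.D.

**Lemma 2:** Under (C2), all the witnesses (5) vanish in every null model, and at least one is nonzero in every alternative.

Proof. For $1\le i\le r$, the errors shared by $x_i$ and $y_l$ are among $e_1,\dots,e_r$. So $s_{il}/d_{il}=\operatorname{Cov}(x_i,y_l)$ for these $i$, in null models and alternatives alike.

Consider a null model. Each of the $k+1$ variables $x_i$ is a linear function of the $k$ members of **Q**, plus a remainder. The remainder consists of its measurement error and, for $i=0$, a multiple of the anchor's disturbance. Choose $v\ne0$ so that **Q** cancels from $\sum_iv_ix_i$. This sum is then independent of every $y_l$.

Put $\rho=\sum_{i\in I}v_i\tilde x_i$. It follows that

$$\operatorname{Cov}(\rho,\tilde y_l)=-\sum_{i=1}^rv_i\operatorname{Cov}(x_i,y_l).$$

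Moreover, $\rho$ involves only $Q_1,\dots,Q_r$ and the remainders of the $x_i$ with $i\in I$. So it is a centered linear combination of normal errors. Gaussian integration by parts in those errors (C. Stein, 1981) gives

$$E[\rho F]=\sum_j\operatorname{Cov}(\rho,W_j)\,E[\partial F/\partial W_j].$$

Equivalently,

$$\sum_{i=0}^kv_iG_i(F)=\sum_{i\in I}\operatorname{Cov}(\rho,\tilde x_i)\,H_i(F)$$

for every $F$. Since $v\neq0$, every $M_n$ is singular.

Now consider an alternative. By dominated convergence, $M_n$ tends to the matrix obtained by applying the functionals to the coordinates of $W$ themselves. In that matrix,

$$G_i(\tilde y_l)=\operatorname{Cov}(x_i,y_l),\qquad H_i(\tilde y_l)=0,\qquad H_i(\tilde x_j)=\delta_{ij}.$$

It is block triangular, with determinant $\pm\Delta\ne0$. So (5) is nonzero for large $n$. Q.E.D.

**Proof of Theorem 3.** The tosses are independent, and each has probability $\frac12+\frac12\sum_n2^{-n}(E\kappa_n)^2$ of heads. By Lemmas 1 and 2, this equals $\frac12$ in a null model and exceeds $\frac12$ in an alternative. The claims follow from the corresponding properties of the binomial test.

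For the remark following the theorem, d-separation implies that every common ancestor of *A* and *B* is an ancestor of **Q**. It also implies that the partial covariance of *A* and *B* given **Q** is zero, so that $\Delta=0$. The first paragraph of the proof of Lemma 1 then applies, since all shared errors are normal. Q.E.D.

The negative results rest on the next two lemmas. The differencing step in Lemma 3 is the one used to prove the Darmois–Skitovich theorem (Kagan, Linnik and Rao, 1973). The extraction of a coefficient in Lemma 4 goes back to Halmos (1946).

**Lemma 3:** Let $V$ be a Euclidean space, let $h_1,\dots,h_n$ be bounded, uniformly continuous functions on $\mathbb R^N\times V$, and let $T_j:\mathbb R^N\to V$ be linear. Suppose that

$$\sum_jh_j(z,\;w+t\,T_jz)=0\quad\text{for all }z,\ w\text{ and all real }t.$$

Then $\sum_jh_j(z,\;w+T_jy)=0$ for all $z$, $w$ and $y$.

Proof. Fix $z$, and put $\Psi(y,w)=\sum_jh_j(z,w+T_jy)$. Apply the hypothesis at the point $z+y/t$. By uniform continuity, for every $y$,

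$$\sup_w|\Psi(tz+y,\,w)|\to0\quad\text{as }t\to\infty. \tag{6}$$

We show by induction on $n$ that any function of the form $\Psi(y,w)=\sum_{j\le n}g_j(w+T_jy)$ satisfying (6) is zero. The case $n=0$ is trivial.

Replacing $w$ by $w-T_ny$ preserves both the form and (6), so assume $T_n=0$. For fixed $v$, the function $\Psi(y+v,w)-\Psi(y,w)$ has the same form with $n-1$ terms, and satisfies (6). By induction it is zero. Hence $\Psi$ does not depend on $y$, and (6) gives $\Psi=0$. Q.E.D.

**Lemma 4:** Let $R$ be a random vector with a fixed density on $\mathbb R^p$. Let $m,m_1,\dots,m_f\in\mathbb R^p$, and let $\mathcal S$ be a subspace of the span of $m_1,\dots,m_f$. Suppose a test has expectation $\alpha$ for

$$X=(m+\lambda)Z+\sum_im_iU_i+R$$

whenever $\lambda\in\mathcal S$, the variables $Z,U_1,\dots,U_f,R$ are independent, and $Z$ and the $U_i$ have densities and finite variances. Then it has expectation $\alpha$ for

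$$X=mZ+Y+\sum_im_iU_i+R$$

whenever $Y$ takes values in $\mathcal S$ and $(Z,Y),U_1,\dots,U_f,R$ are independent. The distributions of $(Z,Y)$ and the $U_i$ may be arbitrary.

Proof. Write a sample as a $p\times N$ matrix. By averaging, we may assume that the test $\phi$ is invariant under permutations of the columns. Let $\mathbf R$ be a sample from $R$, and put $h(M)=E\,\phi(M+\mathbf R)-\alpha$. This function is bounded and invariant under permutations of the columns. It is uniformly continuous, because translation is continuous in $L^1$ and $\mathbf R$ has a density. By weak approximation, the hypothesis therefore extends to arbitrary distributions of $Z$ and the $U_i$.

Take row vectors $z,w_1,\dots,w_f\in\mathbb R^N$. Let $Z$ take the entries of $z$ with weights $q_{01},\dots,q_{0N}$, and let $U_i$ take the entries of $w_i$ with weights $q_{i1},\dots,q_{iN}$. The expectation of $h$ is a polynomial in the weights, homogeneous of degree $N$ in each of the $f+1$ groups. It vanishes on a product of simplices, and hence identically.

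The coefficient of the product of all the weights is thus zero. Using the symmetry of $h$ to undo the permutation of $z$, we obtain

$$\sum_\pi h\Big(mz+\mathbf Y+\sum_im_i(\pi_iw_i)\Big)=0 \tag{7}$$

whenever $\mathbf Y=\lambda z$ with $\lambda\in\mathcal S$. Here $\pi=(\pi_1,\dots,\pi_f)$ ranges over all $f$-tuples of permutations of $N$ entries.

Let $\lambda^1,\dots,\lambda^d$ be a basis of $\mathcal S$. Then (7) holds for $\mathbf Y=\sum_lt_l\lambda^lz$ and all real $t_1,\dots,t_d$. We replace the vectors $t_lz$, one at a time, by arbitrary row vectors $y_l$.

At stage $l$, fix $y_1,\dots,y_{l-1}$ and $t_{l+1},\dots,t_d$, and write $\lambda^l=\sum_i\beta_im_i$. Apply Lemma 3, with $w=(w_1,\dots,w_f)$, to

$$h_\pi(z,w)=h\Big(mz+\sum_{j<l}\lambda^jy_j+\sum_{j>l}t_j\lambda^jz+\sum_im_i(\pi_iw_i)\Big),\qquad T_\pi z=(\beta_i\,\pi_i^{-1}z)_{i\le f}.$$

This makes the required replacement. After $d$ stages, (7) holds for every matrix $\mathbf Y$ with columns in $\mathcal S$.

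Finally, let $(z,\mathbf Y)$ be a sample from $(Z,Y)$, and let the $w_i$ be independent samples from the $U_i$. By exchangeability, all terms of (7) have the same expectation. So that expectation is zero. Q.E.D.

**Proof of Theorem 4.** Fix an alternative, and write $X^*$ for its vector of indicators. Let $Z=e_j$ be a free disturbance of a member of **Q**, and let $m$ be its coefficient vector in $X^*$. Put $\mathcal S=\operatorname{span}(\lambda_A,\lambda_B)$. Adding an element of $\mathcal S$ to $m$ amounts to changing $a_j$ and $b_j$ in (1).

Fix $\delta>0$, set $c=0$, and choose the $U_i$ of Lemma 4 as follows.

- If $e_A$ is free, make it one of the $U_i$, with vector $\lambda_A$.
- Otherwise, since *A* is not an anchor, the errors of all its indicators are free. Write each of them as a variable $U_i$ plus independent $N(0,\delta^2)$ noise, with $m_i$ the corresponding coordinate vector. In this case also take $e_A$ to be $N(0,\delta^2)$.
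- Treat *B* in the same way, except that if $e_B$ is declared normal it keeps its distribution from the alternative.

All other coefficients and error distributions are those of the alternative. Let $R$ collect all terms other than those in $Z$ and the $U_i$. Then $R$ has a density, and $\mathcal S$ lies in the span of the $m_i$. The models in the hypothesis of Lemma 4 are null models, so the lemma applies.

In its conclusion take $Y=(\lambda_A+c^*\lambda_B)e_A^*$. Here $c^*$ is the alternative's value of $c$, and $e_A^*$ is an independent variable with the alternative's distribution of $e_A$. If $e_A$ is one of the $U_i$, set it to zero. Give $Z$ and the other $U_i$ their distributions from the alternative.

The resulting vector is distributed as $X^*+\delta G$, where $G$ is an independent, possibly degenerate, normal vector. So the test has expectation $\alpha$ for $X^*+\delta G$. Since $X^*$ has a density, these distributions converge to that of $X^*$ in total variation as $\delta\to0$. This proves the first claim.

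Now suppose that all disturbances are free. The $U_i$ above are then just $e_A$ and $e_B$, and the measurement model is never varied. This gives the claim under restriction 1.

To remove restriction 2, give each disturbance a distribution $(1-t)N(0,1)+tP$, where $P$ is any admissible distribution for it. The expectation of the test is a polynomial in $t$ that equals $\alpha$ for all small $t\ge0$. So it equals $\alpha$ at $t=1$.

To remove restriction 3, note that averaging the test over normal measurement errors gives a bounded, real analytic function of the latent values. By weak approximation, exactness on the open set extends to finitely supported disturbances. For these, the expectation is a finite sum of analytic functions of the coefficients, so it equals $\alpha$ for all coefficients. A second weak approximation extends this to all disturbance distributions. Q.E.D.

**Proof of Theorem 5.** Let $Q_j$ be neither normal nor normally measured, and let $Z=e_i$ be free, with $i\le j$. Fix the loadings, the measurement error variances and the mean of $X$ at their values in a given normal alternative. Let $P(\Phi)$ be the expectation of the test when all variables are normal and the latent variables have covariance matrix $\Phi$. The function $P$ is real analytic on the connected cone of positive definite matrices.

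Let $\mathcal H$ be the set of such $\Phi$ for which the minor with rows $(A,\mathbf Q)$ and columns $(B,\mathbf Q)$ vanishes. Each $\Phi\in\mathcal H$ comes from a normal null model. Fix one, let $m$ be the coefficient vector of $Z$ in $X$, and put $\mathcal S=\operatorname{span}(\lambda_{Q_j})$.

The errors of all indicators of $Q_j$ are free. Split each into two independent normal parts, and use the first parts as the variables $U$ of Lemma 4. Let $R$ collect all terms other than these and $mZ$.

If $i<j$, adding $t\lambda_{Q_j}$ to $m$ changes only $C_{ji}$, and so gives a null model. If $i=j$ and $t\neq-1$, it gives a null model after $Z$ is rescaled by $1+t$. The value $t=-1$ is covered by continuity. So the hypothesis of Lemma 4 holds.

Take $Y=\sqrt\tau\,\lambda_{Q_j}g$, with $g$ an independent standard normal variable. The lemma gives

$$P(\Phi+\tau E_{jj})=\alpha\qquad\text{for all }\Phi\in\mathcal H,\ \tau\ge0,$$

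where $E_{jj}$ has a single 1, in the position of $\operatorname{Var}(Q_j)$.

Consider the null model with independent members of **Q**, $A=Q_j+e_A$, $B=Q_j+e_B$, and unit disturbance variances. There the derivative of the minor in the direction $E_{jj}$ is 1. So $\mathcal H$ is locally a smooth hypersurface transversal to $E_{jj}$, and the matrices $\Phi+\tau E_{jj}$ fill a nonempty open set. By analyticity, $P\equiv\alpha$. Q.E.D.

**Proof of Theorem 6.** For the first claim, we may assume that $\varepsilon_2,\dots,\varepsilon_p$ are free. Apply Lemma 4 with $R\sim N(0,\delta^2I)$, $m$ the first coordinate vector, the $m_i$ the other coordinate vectors, and $\mathcal S$ their span. The models in its hypothesis are one factor models obeying the declaration.

Any random vector $X^*$ can be written as $mZ+Y$ with $Y\in\mathcal S$. Taking all $U_i=0$, the test has expectation $\alpha$ for $X^*+R$. If $X^*$ has a density, let $\delta\to0$.

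For the second claim, put $k=1$, $(x_0,x_1)=(X_1,X_2)$ and $(y_0,y_1)=(X_3,X_4)$.

If $Z$ is declared normal, use witness (3). By Theorem 2 it is a positive multiple of the tetrad difference, both in the one factor model and under every normal distribution.

If $\varepsilon_1$ and $\varepsilon_2$ are declared normal, use the witnesses (5) with $r=0$. In a one factor model, some nonzero combination of $X_1$ and $X_2$ involves only $\varepsilon_1$ and $\varepsilon_2$, so the proof of Lemma 2 shows that every $M_n$ is singular. Under any distribution with finite variances, $\det M_n$ tends to plus or minus the tetrad difference.

In both cases, the decision rule of section 4.3 gives the required test. Q.E.D.
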